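# Convex Rates Without Convexity: Schedule-Free Polyak Steps on Subanalytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyak step sizes for Schedule-Free SGD (Oikonomou et al., 2025) are analyzed on convex losses and used on neural networks. We show that a randomized Schedule-Free Polyak step needs no convexity. It applies to coercive Lipschitz subanalytic losses, a class that covers ReLU networks and transformers on finite data, with weights confined to a ball. Almost surely, the loss of the last iterate converges to a critical value at the rate $\tilde O(1/\sqrt t)$. With a second choice of the step scale, the rate is $\tilde O(1/t)$ for exact gradients, and also at the global minimum of interpolating or well-specified models, however singular that minimum is. The exponents do not depend on the dimension or the Łojasiewicz exponent.

Each iteration uses at most one stochastic gradient and $O(d)$ further work, and no loss values, problem constants or horizon are required. The proof has two parts. The momentum correction in the Polyak step makes the method descend as fast as the flow of any Lipschitz vector field, up to a variance penalty. Every subanalytic loss has a Lipschitz vector field that plays the role of $x-x_\star$ in convex analysis.

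## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^d}\ f(x):=\mathbb E_\zeta[f_\zeta(x)],
$$
where the losses $f_\zeta$ are Lipschitz but need not be convex or smooth. We write $f^\star=\min f$.

Schedule-Free SGD (Defazio et al., 2024) replaces a learning rate schedule by averaging. With momentum parameter $\beta=1$, it reads
$$
z_{t+1}=z_t-\gamma_t\nabla f_{\zeta_t}(x_t),\qquad x_{t+1}=(1-c_t)x_t+c_tz_{t+1},\qquad c_t\approx 1/t.
$$
Oikonomou, Buchholz, Pun, Gower and Loizou (2025) derived Polyak rules for $\gamma_t$. For convex losses and $\beta<1$, they proved an anytime $O(1/\sqrt t)$ rate when the sample losses at a solution are known, and convergence to a neighborhood otherwise. Their experiments, like those of Defazio (2026), train language models, to which these theorems do not apply. Convex theory also predicts other features of such training (Schaipp et al., 2025). This raises the question of whether convex rates can hold for the losses of neural networks.

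The known answers are much weaker. For nonsmooth networks, SGD converges in value to a critical level, but no rate is provided (Davis et al., 2020). For smooth losses, rates follow from the Łojasiewicz inequality $\|\nabla f\|\ge c(f-f^\star)^\theta$. They deteriorate as $\theta\to1$, and singular minima can have $\theta$ arbitrarily close to $1$. Table 1 compares these results with ours, and Appendix A discusses further work.

**Table 1.** Rates in function value, up to subpolynomial factors. The constants in the last two rows depend on the loss.

| Method | Losses | Further requirement | Rate |
|---|---|---|---|
| SF-SPS$_+$ (Oikonomou et al., 2025) | convex | values $f_\zeta(x_\star)$ | $t^{-1/2}$ |
| SF-SPS$_{\rm safe}$ (same paper) | convex | lower bounds | $t^{-1/2}$ + neighborhood |
| SGD (Davis et al., 2020) | tame, nonsmooth | bounded iterates | none |
| SGD (Fatkhullin et al., 2022) | smooth | exponent $\theta$ | $t^{-1/(4\theta-1)}$ |
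| Variance reduction (same paper) | smooth | exponent $\theta$, two gradients per sample | $t^{-1/(2\theta)}$ |
| **Algorithm 1, Option I** | subanalytic, nonsmooth | coercivity | $t^{-1/2}$ |
| **Algorithm 1, Option II** | subanalytic, nonsmooth | coercivity, Bernstein level | $t^{-1}$ |

### 1.1 Main Contributions

**Rates with universal exponents.** We prove almost sure last-iterate rates $\tilde O(1/\sqrt t)$ and $\tilde O(1/t)$ from any initialization (Theorem 3.1), together with a finite-time version (Theorem 3.2). To our knowledge, no earlier function-value rate for nonsmooth subanalytic losses has an exponent independent of the loss. Even for smooth losses, we know of no earlier one-pass first-order method that attains the statistical rate $1/t$, up to logarithms, at arbitrary singular minima.

**The momentum correction as a natural gradient.** The method satisfies a descent inequality against every bounded Lipschitz vector field (Theorem 3.3). Gradient noise enters the comparison only through its component along that field.

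**A substitute for convexity.** Just above each level $v$, a subanalytic loss admits a Lipschitz field $X$ with $\langle\nabla f,X\rangle\ge f-v$ (Theorem 3.4). This statement involves no algorithm.

## 2 A Randomized Polyak Step for Schedule-Free SGD

### 2.1 Background: The Momentum Correction

Let $g=\nabla f_\zeta(x)$. At $\beta=1$, the safeguarded rule of Oikonomou et al. (2025) with target $\ell$ is
$$
\gamma=\frac{[f_\zeta(x)-\ell+\langle g,z-x\rangle]_+}{\max\{\|g\|^2,M\}}.
$$
They obtain the inner product from convexity, but it has a second interpretation. It changes $z$ by a multiple of $-gg^\top(z-x)$. On average, it therefore damps the velocity $z-x$ through the matrix
$$
F(x):=\mathbb E_\zeta\big[\nabla f_\zeta(x)\nabla f_\zeta(x)^\top\big].
$$
Heuristically, this has two effects. The velocity relaxes toward a multiple of the natural gradient direction $-F^{-1}\nabla f$. The damping also acts in exactly the directions where noise enters, which keeps the iterates near a Gibbs distribution. We modify the rule so that both effects can be used rigorously in discrete time.

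### 2.2 Randomizing the Target

We take the random target $\ell=f_\zeta(x)-\sigma\sqrt M\xi$, drop the positive part, and replace the maximum by a mean:
$$
\boxed{\ \gamma=\frac{\sigma\sqrt M\,\xi+\langle g,z-x\rangle}{(\|g\|^2+M)/2}\ }\tag{1}
$$
With this step, $(z-x,\sigma\xi)$ is reflected in the hyperplane orthogonal to $(g,\sqrt M)$.

The variable $\xi$ has a slightly skewed Gaussian law $\mathcal S(b)$. To sample it, draw $Z\sim N(0,1)$. Return $|Z|$ with probability $\frac12(1+\min\{1,b|Z|\})$, and $-|Z|$ otherwise. Where $|b\xi|\le1$, its density is $\phi(\xi)(1+b\xi)$, with $\phi$ the standard normal density.

**Algorithm 1: Schedule-Free SGD with the randomized Polyak step**

**Input:** a safeguard $M>0$, a power of two $t_0\ge4$, and $\tilde x_{t_0}=\tilde z_{t_0}\in\mathbb R^d$.

For $t=t_0,t_0+1,\dots$, using fresh randomness at each draw:

1. Let $N$ be the largest power of two with $N\le t$, and let $R=\log N$. Set $\sigma=\eta R^2$, where
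   - **Option I:** $\eta=\sqrt N/R^3$;
   - **Option II:** $\eta=R$.
2. Draw $x_t$ and $z_t$ independently and uniformly from the balls of radius $t^{-2}$ around $\tilde x_t$ and $\tilde z_t$.
3. If $\|z_t-x_t\|>\sigma R$, *restart*: set $\tilde x_{t+1}=\tilde z_{t+1}=x_t$ and go to the next $t$.
4. Sample $\zeta_t$ and let $g_t=\nabla f_{\zeta_t}(x_t)$. Draw $\xi_t\sim\mathcal S(b_t)$ with $b_t=\frac{\|g_t\|^2+M}{2\sqrt M R^2}$.
5. Set $\tilde z_{t+1}=z_t-\gamma_tg_t$, with $\gamma_t$ from (1).
6. Draw $c_t\sim{\rm Beta}(1,N)$ and set $\tilde x_{t+1}=(1-c_t)x_t+c_t\tilde z_{t+1}$.

Since $\mathbb E\xi_t\approx b_t$, the mean step is about $\eta$ plus the momentum correction. This base step does not decay. The averaging weight has mean $1/(N+1)$, of the usual order $1/t$.

## 3 Convergence Analysis

We state the rates first and then the two results behind them. All proofs are in Appendix B.

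**Assumption 1.**

- (a) Every $f_\zeta$ is $G$-Lipschitz, and $f$ is coercive.
- (b) $f_\zeta(x)=\mathcal L(\Phi(x),\zeta)$, where $\zeta\in\mathbb R^k$ is a bounded random vector, $\mathcal L:\mathbb R^m\times\mathbb R^k\to\mathbb R$ is real analytic, and $\Phi:\mathbb R^d\to\mathbb R^m$ is locally Lipschitz and subanalytic.

Let $\Omega$ be the set where $\Phi$ is differentiable. It has full measure, so almost surely every $x_t$ lies in $\Omega$. On $\Omega$ we have $\nabla f=\mathbb E\nabla f_\zeta$. A point is *critical* if the Clarke subdifferential of $f$ there contains $0$.

**Definition.** A number $v$ is a *Bernstein level* if there are a square-integrable $\ell_\zeta$ and a constant $B$ such that
$$
\mathbb E_\zeta\big[(f_\zeta(x)-\ell_\zeta)^2\big]\le B\,(f(x)-v)\qquad\text{whenever }0<f(x)-v\le1.\tag{2}
$$
For $v=f^\star$ and $\ell_\zeta=f_\zeta(x_\star)$, this is the usual Bernstein condition (Bartlett and Mendelson, 2006). These $\ell_\zeta$ are the oracle values of SF-SPS$_+$. Here they only have to exist.

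### 3.1 Last-Iterate Rates

Put $\varepsilon_t=\log^3t/\sqrt t$ under Option I and $\varepsilon_t=\log^7t/t$ under Option II. In both cases $\varepsilon_N=\eta R^6/N$.

**Theorem 3.1.** *Let Assumption 1 hold, and run Algorithm 1 with any input. Almost surely:*

1. *Under either option, the iterates are bounded and $f(x_t)$ converges to a critical value $f_\infty$.*
2. *Under Option I,*
$$|f(x_t)-f_\infty|=O\big(\log^3t/\sqrt t\big).$$
3. *Under Option II, if $f_\infty$ is a Bernstein level, then*
$$|f(x_t)-f_\infty|=O\big(\log^7t/t\big).$$

The exponent $1/2$ is the minimax exponent for convex Lipschitz problems. The exponent $1$ cannot be improved in general, because part 3 includes estimating a Bernoulli mean under the squared loss.

Below the lowest suboptimal critical value, the bound holds at all times and the limit is $f^\star$.

**Theorem 3.2.** *Let Assumption 1 hold, and let $\bar f>f^\star$ be such that $(f^\star,\bar f]$ contains no critical value. Under Option II, assume also that $f^\star$ is a Bernstein level. There is a constant $C$, independent of $t_0$ and the starting point, such that if $f(\tilde x_{t_0})\le\bar f$, then with probability at least $1-C/t_0$,*
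$$
f(x_t)-f^\star\le C\big((t_0/t)^2+\varepsilon_t\big)\qquad\text{for all }t\ge t_0.
$$

### 3.2 Descent Along Every Lipschitz Field

For a vector field $X$, write
$$
V_X(x)=X(x)^\top F(x)X(x)=\mathbb E_\zeta\langle\nabla f_\zeta(x),X(x)\rangle^2.
$$

**Theorem 3.3.** *Let Assumption 1 hold, and let $X:\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz. There is a constant $C$, depending only on $d$, $G$, $M$, $\sup\|X\|$ and ${\rm Lip}(X)$, with the following property. For every power of two $N\ge t_0$, with probability at least $1-C/N$, all $N\le j\le k\le2N$ satisfy*
$$
f(x_k)\le f(x_j)-\frac1N\sum_{i=j}^{k-1}\Big[\langle\nabla f(x_i),X(x_i)\rangle-\frac{8}{M\eta}V_X(x_i)\Big]+C\varepsilon_N.\tag{3}
$$

The algorithm does not know $X$. When $F$ is invertible, the maximum of the bracket over the vector $X(x_i)$ is a multiple of $\nabla f^\top F^{-1}\nabla f$. Thus (3) is a weak form of the descent identity of natural gradient flow. Taking $X=0$ shows that the loss is nearly monotone.

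### 3.3 A Substitute for Convexity

For convex $f$, the field $X(x)=x-x_\star$ is Lipschitz and satisfies $\langle\nabla f,X\rangle\ge f-f^\star$. On bounded sets, this is all that (3) needs.

**Theorem 3.4.** *Let Assumption 1 hold and let $v\in\mathbb R$. There are $\delta>0$ and a bounded Lipschitz field $X$ such that*
$$
\langle\nabla f(x),X(x)\rangle\ge f(x)-v\qquad\text{for all }x\in\Omega\text{ with }0<f(x)-v\le\delta.\tag{4}
$$
*If $v$ is a Bernstein level, they can be chosen so that, at the same points,*
$$
V_X(x)\le(f(x)-v)/\delta.\tag{5}
$$

The Łojasiewicz inequality already gives a bounded solution of (4), namely $(f-v)\nabla f/\|\nabla f\|^2$. That field reverses direction across a narrow valley and is generally not Lipschitz. The content of Theorem 3.4 is the Lipschitz property, which allows a method with momentum to follow the field.

## 4 Examples

**Networks.** For a finite sum, take $\Phi=(f_1,\dots,f_m)$, let $\zeta$ be a random coordinate vector, and let $\mathcal L$ be the inner product. Compositions of analytic maps and continuous semialgebraic maps are subanalytic. Assumption 1(b) therefore covers ReLU, max-pooling, GELU, softmax attention, normalization with a positive offset, and cross-entropy, for any finitely supported data distribution. This includes the population risk of a language model with finite vocabulary and context. Taking $\Phi={\rm id}$ covers analytic models with any bounded data distribution.

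**Confinement.** If only Assumption 1(b) holds, let $\Pi$ be the projection onto a closed ball and use the losses $f_\zeta(\Pi x)+\|x-\Pi x\|$. These satisfy all of Assumption 1. If the ball contains a minimizer, the optimal value and the examples below are preserved.

**Bernstein levels.** The points in (2) form a bounded set, on which $r=f_\zeta(x)-f_\zeta(x_\star)$ is bounded.

- *Exact gradients.* If $f_\zeta=f$, every $v$ is a Bernstein level, with $\ell_\zeta=v$.
- *Interpolation.* Here $r\ge0$, so $\mathbb Er^2\le B\,\mathbb Er$.
- *Well-specified log-loss.* Here $\mathbb Ee^{-r}\le1$. Since $e^{-r}-1+r\ge r^2/B$ for bounded $r$, again $\mathbb Er^2\le B\,\mathbb Er$.
- *Well-specified least squares.* Here $\mathbb Er$ is proportional to the mean squared difference between the two predictors, and $\mathbb Er^2$ is at most a multiple of it.

In the last three cases $f^\star$ is a Bernstein level. No identifiability or nondegeneracy is required.

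## 5 Conclusion

A Schedule-Free method with a randomized Polyak target attains the convex rate on subanalytic losses, and the statistical rate $1/t$ at Bernstein levels, both up to logarithms.

These are results about exponents. The constants from Theorem 3.4 are not explicit, the burn-in may be very long, and we make no claim about practical performance. Outside the setting of Theorem 3.2, the limit need not be the global minimum. It remains open whether the original SF-SPS rules have universal rates, whether one method can adapt between the two options, and how large ${\rm Lip}(X)$ is for particular architectures.

# Supplementary Material

## A Related Work

**Nonconvex rates.** Tadić (2015) and Fatkhullin et al. (2022) obtain rates for smooth losses that depend on the Łojasiewicz exponent. For nonsmooth losses, Cutkosky et al. (2023) and Ahn et al. (2025) give optimal rates for Goldstein-type stationarity, the latter for Schedule-Free SGD. Chzhen and Schechtman (2026) give stationarity rates for semialgebraic functions that depend on a stratification. Chae and Kim (2026) study rates and saddle escape for Schedule-Free methods. Watanabe (2009) shows that Bayesian prediction has excess risk of order $1/t$ in singular analytic models, which is the benchmark for Option II.

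**Sources of the method.** Matching friction to gradient noise is the principle of stochastic gradient Hamiltonian Monte Carlo (Chen et al., 2014). Gibbs-preserving reflections come from the bouncy particle sampler (Bouchard-Côté et al., 2018). Monmarché et al. (2023) combine them with an auxiliary Gaussian variable, and Yoshida et al. (2024) relate them to SGD. Our random averaging weight adapts the exponential step lengths of these samplers and of Zhang and Cutkosky (2024). Goldshlager et al. (2024) approximate natural gradient directions (Amari, 1998) by Kaczmarz projections.

**Sources of the proofs.** The density argument follows the idea of the Jarzynski (1997) identity. Its combination with a forward martingale is modeled on Lyons and Zheng (1988). Differentiating along analytic arcs is the classical route to the inequality of Bochnak and Łojasiewicz (1971). We apply it to tuples of points and then use the selection theorem of Fefferman and Shvartsman (2018).

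## B Proofs of Convergence Guarantees

We use three published results. Call a set or function *definable* if it is globally subanalytic. Continuous subanalytic maps, including analytic ones, are definable on closed balls.

- **(F1)** (van den Dries and Miller, 1996.) Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. If $h:(0,1]\to\mathbb R^n$ is bounded and definable, then for some integer $q\ge1$ the map $s\mapsto h(s^q)$ extends analytically across $s=0$.
- **(F2)** (Bolte et al., 2007.) A locally Lipschitz subanalytic function takes finitely many values on the Clarke critical points in any ball.
- **(F3)** (Fefferman and Shvartsman, 2018.) Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. Suppose that every subset of at most $2^d$ points admits an $L$-Lipschitz selection of $\Gamma$. Then the whole space admits a $C_dL$-Lipschitz selection.

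### B.1 Auxiliary Lemmas

Fix $X$ and $N$ as in Theorem 3.3. Until the end of Section B.2, $C$ denotes constants with the dependence allowed there. We may assume that $N$ exceeds any such constant, since otherwise the probability bound is vacuous. In particular, $1\le\eta\le N$. Define
$$
\mu=R^{-2},\qquad\lambda=\frac{\mu N}{\sigma}=\frac{N}{\eta R^4}\le N,\qquad H(x,p)=\lambda f(x)+\tfrac12\|p\|^2,\qquad\pi=e^{-H}.
$$
For $N\le t\le2N$, put $p_t=(z_t-x_t)/\sigma$ and $H_t=H(x_t,p_t)$. A step is *regular* if it is not a restart, that is, if $\|p_t\|\le R$. A regular step from $(x,p)$ consists of three moves.

1. *Reflection.* Set $p'=p-\gamma g/\sigma$ and $\xi'=\xi-\gamma\sqrt M/\sigma$. For fixed $x$ and $\zeta$, the map $(p,\xi)\mapsto(p',\xi')$ is an orthogonal involution.
2. *Averaging.* Write $c=1-e^{-\tau/N}$, where $\tau\sim{\rm Exp}(1)$. The state becomes $(x+\sigma(1-e^{-\tau/N})p',\ e^{-\tau/N}p')$.
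3. *Perturbation.* Line 2 of the next iteration adds independent vectors of norm at most $N^{-2}$ to $x$ and $z$.

Introduce
$$
b=\mu\frac{\|g\|^2+M}{2\sqrt M},\qquad\bar b=\mu\frac{\|g\|^2-M}{2\sqrt M},\qquad a=\frac{\langle g,X(x)\rangle}{\sigma\sqrt M}.
$$
All three are at most $C/R^2$ in absolute value. Inverting the reflection gives the first identity below. The other two follow from the definitions.
$$
b\xi=\bar b\xi'-\mu\langle g,p'\rangle,\qquad a(b-\bar b)=\frac\lambda N\langle g,X(x)\rangle,\qquad a(\xi'-\xi)=\frac{\langle X(x),p'-p\rangle}{\sigma}.\tag{6}
$$
If $Z\sim N(0,1)$, $m\ge\frac12$ and $|h|\le C/R^2$, the Gaussian tail bound gives
$$
\mathbb E[m+hZ]_+\le m+e^{-R^4/C}\le m+1/N.\tag{7}
$$

Let $\mathcal E=\{\|p\|\le R,\ |\xi|\le R\}$. On $\mathcal E$ we have $|b\xi|\le\frac14$, $|a\bar b|\le\frac14$ and $\|p'\|\le\sqrt2R$. Give each step the weight
$$
W=e^{a\xi'-a^2/2}\,\frac{1+b\xi-a\bar b}{1+b\xi}\quad\text{on }\mathcal E,\qquad W=0\quad\text{otherwise}.
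$$

**Lemma B.1.** *Suppose that a measure on states $(x,p)$ has density at most $A\pi$. Its image under one step, weighted by $W$, has density at most $e^{C/N}A\pi$ and is supported in $\{\|p\|\le2R\}$.*

*Proof.* We follow the three moves.

*Reflection.* Fix $x\in\Omega$ and $\zeta$. On $\mathcal E$, the density of $\xi$ is $\phi(\xi)(1+b\xi)$. The weighted joint density is therefore at most
$$
A\pi(x,p)\,\phi(\xi)\,e^{a\xi'-a^2/2}\,[1+b\xi-a\bar b]_+.
$$
The reflection preserves both Lebesgue measure and $\|p\|^2+\xi^2$. By (6), this bound equals
$$
A\pi(x,p')\,\phi(\xi'-a)\,\big[1-\mu\langle g,p'\rangle+\bar b(\xi'-a)\big]_+.
$$
Only $\|p'\|\le\sqrt2R$ occurs, and there $\mu|\langle g,p'\rangle|\le\frac14$. Integrate over $\xi'$ using (7). The resulting bound is affine in $g$, so averaging over $\zeta$ gives a density
$$
\rho(x,p')\le A\pi(x,p')\big(1-\mu\langle\nabla f(x),p'\rangle+1/N\big)\,\mathbf 1\{\|p'\|\le\sqrt2R\}.\tag{8}
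$$

*Averaging.* When $\tau=s$, the state $(x,p)$ is reached from
$$
x(s)=x-\sigma(e^{s/N}-1)p,\qquad p(s)=e^{s/N}p.
$$
The new density is thus
$$
\rho'(x,p)=\int_0^\infty e^{-s+ds/N}\rho(x(s),p(s))\,\mathrm ds.
$$
Let $\Lambda(s)=e^{-s+ds/N}\pi(x(s),p(s))$, which is locally Lipschitz. By Fubini's theorem, for almost every $(x,p)$ we have $x(s)\in\Omega$ for almost every $s$. Since $\lambda\sigma/N=\mu$,
$$
-\Lambda'(s)=\Lambda(s)\Big(1-\frac dN-\mu\langle\nabla f(x(s)),p(s)\rangle+\frac{\|p(s)\|^2}{N}\Big).
$$
For $p\ne0$, the set of $s\ge0$ with $\|p(s)\|\le\sqrt2R$ is either empty, in which case $\rho'=0$, or an interval $[0,s_*]$. On that interval the factor in parentheses is at least $\frac12$. By (8), the integrand is then at most $-e^{C/N}A\Lambda'(s)$. Hence
$$
\rho'(x,p)\le e^{C/N}A\big(\Lambda(0)-\Lambda(s_*)\big)\le e^{C/N}A\pi(x,p).
$$

*Perturbation.* This move convolves the density with shifts that keep $\|p\|\le2R$. Because $\lambda\le N$, each shift changes $H$ by at most $C/N$. The bound grows by at most another factor $e^{C/N}$. ∎

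On $\mathcal E$, write
$$
\log W=a(\xi'-\xi)+Y,\qquad Y=a\xi-\frac{a^2}2+\log\frac{1+b\xi-a\bar b}{1+b\xi}.\tag{9}
$$
Also define
$$
D(x)=\frac\lambda N\Big[\langle\nabla f(x),X(x)\rangle-\frac8{M\eta}V_X(x)\Big],
$$
and note that $|D|\le1$.

**Lemma B.2.** *For $x\in\Omega$ and any $p$,*
$$
\mathbb E\big[\mathbf 1_{\mathcal E}e^{-Y}\mid x,p\big]\le\exp\big(-D(x)+1/N\big).
$$

*Proof.* Condition also on $\zeta$, and put $y=1+b\xi$. On $\mathcal E$,
$$
\frac{y^2}{y-a\bar b}=y+a\bar b+\frac{(a\bar b)^2}{y-a\bar b}\le y+a\bar b+2(a\bar b)^2.
$$
Moreover, $\phi(\xi)e^{-a\xi+a^2/2}=e^{a^2}\phi(\xi+a)$. By (7) and $e^{a^2}\le1+2a^2$, the conditional expectation is at most
$$
e^{a^2}\,\mathbb E\big[1-a(b-\bar b)+2(a\bar b)^2+bZ\big]_+\le1-a(b-\bar b)+8a^2+1/N.
$$
Average over $\zeta$, using (6) and $\sigma^{-2}=\lambda/(N\eta)$. The right side becomes $1-D(x)+1/N$, which is at most the stated bound. ∎

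**Lemma B.3.** *For each compact set $K$ without critical points, there is a bounded Lipschitz field $X_K$ with $\langle\nabla f,X_K\rangle\ge\mathbf 1_K$ on $\Omega$.*

*Proof.* For $x\in K$, separation gives a vector $w_x$ with $\langle h,w_x\rangle>1$ for every Clarke subgradient $h$ at $x$. By upper semicontinuity, the same holds throughout an open ball around $x$. By compactness, there are finitely many bounded nonnegative Lipschitz functions $\chi_l$, supported in such balls around points $x_l$, with $\sum_l\chi_l\ge1$ on $K$. Take $X_K=\sum_l\chi_lw_{x_l}$. ∎

### B.2 Proof of Theorem 3.3 (Descent Inequality)

**Two exponential bounds.** Fix $N\le j<k\le2N$ and condition on the history before line 2 of iteration $j$. The state $(x_j,p_j)$ has density at most $N^C$. After weighting by $e^{-H_j}$, its density is at most $N^C\pi$.

Apply Lemma B.1 a total of $k-j\le N$ times. The law of $(x_k,p_k)$, weighted by $e^{-H_j}\prod_{i=j}^{k-1}W_i$, still has density at most $N^C\pi$. It is supported in
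$$
\{\|x-\tilde x_j\|\le3N\sigma R,\ \|p\|\le2R\},
$$
a set of volume at most $N^C$. Integrating $e^H$ against it yields
$$
\mathbb E\Big[e^{H_k-H_j}\prod_{i=j}^{k-1}W_i\Big]\le N^C.
$$
Lemma B.2 and the tower property yield
$$
\mathbb E\Big[\prod_{i=j}^{k-1}\mathbf 1_{\mathcal E_i}e^{D(x_i)-Y_i}\Big]\le e.
$$
Apply Markov's inequality to both, with failure probability $N^{-4}$, and take a union bound over $(j,k)$.

In addition, with probability at least $1-C/N$, all $|\xi_i|\le R$ and $\sum_ic_i\le2$ for the draws made in $[N,2N)$. The first claim is a Gaussian tail bound. The second follows from $c_i\le\tau_i/N$ and Chebyshev's inequality.

Work on the intersection of these events, which has probability at least $1-C/N$. Whenever steps $j,\dots,k-1$ are all regular,
$$
H_k-H_j+\sum_{i=j}^{k-1}\log W_i\le CR,\qquad\sum_{i=j}^{k-1}\big(D(x_i)-Y_i\big)\le CR.\tag{10}
$$

**A run of regular steps.** Write $X_i=X(x_i)$. Then
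$$
\langle X_i,p_i'-p_i\rangle=\big(\langle X_{i+1},p_{i+1}\rangle-\langle X_i,p_i\rangle\big)-\langle X_{i+1}-X_i,p_{i+1}\rangle+\langle X_i,p_i'-p_{i+1}\rangle.
$$
All momenta in the run have norm at most $2R$, and
$$
\|x_{i+1}-x_i\|\le2\sigma Rc_i+N^{-2},\qquad\|p_i'-p_{i+1}\|\le2Rc_i+2N^{-2}.
$$
Sum the identity and divide by $\sigma\ge R^2$. Since $X$ is bounded and Lipschitz, (6) gives
$$
\Big|\sum_{i=j}^{k-1}a_i(\xi_i'-\xi_i)\Big|\le C+CR^2\sum_{i=j}^{k-1}c_i.
$$
Combining this with (9) and (10), we obtain
$$
H_k-H_j+\sum_{i=j}^{k-1}D(x_i)\le CR+CR^2\sum_{i=j}^{k-1}c_i.\tag{11}
$$

**Restarts.** If step $i$ is a restart, then $\|p_i\|>R$ and $H_{i+1}\le\lambda f(x_i)+1$. Therefore
$$
H_{i+1}-H_i+D(x_i)\le2-R^2/2.\tag{12}
$$
An interval $[j,k)$ with $r$ restarts contains at most $r+1$ runs of regular steps. Adding (11) and (12) gives
$$
H_k-H_j+\sum_{i=j}^{k-1}D(x_i)\le(r+1)CR+r(2-R^2/2)+CR^2.
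$$
For large $N$, the coefficient of $r$ is negative, so the right side is at most $CR^2$.

We always have $H_k\ge\lambda f(x_k)$. If step $j$ is regular, then $H_j\le\lambda f(x_j)+R^2/2$. If it is a restart, begin at $j+1$ instead and use $H_{j+1}\le\lambda f(x_j)+1$ and $|D(x_j)|\le1$. In both cases,
$$
\lambda\big(f(x_k)-f(x_j)\big)+\sum_{i=j}^{k-1}D(x_i)\le CR^2.
$$
Dividing by $\lambda$ proves (3), because $R^2/\lambda=\varepsilon_N$. ∎

### B.3 Proof of Theorem 3.4 (Lipschitz Field)

We give the proof for a Bernstein level. For a general level, omit the constraint involving $F$ throughout.

**Definability.** The function $\mathcal L$ extends holomorphically to a complex neighborhood of any compact set. Since $\zeta$ is bounded, $\mathbb E\mathcal L(\cdot,\zeta)$ and $\mathbb E[\nabla\mathcal L(\cdot,\zeta)\nabla\mathcal L(\cdot,\zeta)^\top]$ are analytic. By the chain rule and (F1), $\Omega$, $f$, $\nabla f$ and $F$ are definable on every ball.

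For $\delta\in(0,1]$, let $S_\delta=\{x\in\Omega:0<f(x)-v\le\delta\}$. By coercivity, these sets lie in one ball. For $x\in S_\delta$, define the compact convex set
$$
\Gamma_\delta(x)=\big\{w:\ \|w\|\le1,\ \ \langle\nabla f(x),w\rangle\ge f(x)-v,\ \ w^\top F(x)w\le(f(x)-v)/\delta\big\}.
$$
Let $n=2^d$. Call a tuple $(u_1,\dots,u_n)\in S_\delta^n$, with repetitions allowed, *$\delta$-bad* if there are no $w_i\in\Gamma_\delta(u_i)$ satisfying
$$
\|w_i-w_j\|\le\|u_i-u_j\|/\delta\qquad\text{for all }i,j.
$$
This is a definable property of $(\delta,u_1,\dots,u_n)$.

**Some $\delta$ has no bad tuple.** Suppose otherwise. By (F1), we can choose a $\delta$-bad tuple definably in $\delta$. After substituting $\delta=s^q$ for a suitable $q$, all the curves $u_i(s)$ and $\Phi(u_i(s))$ are analytic at $s=0$. So are
$$
h_i(s)=f(u_i(s))-v\in\mathbb R,\qquad\Psi_i(s)=\big(\zeta\mapsto f_\zeta(u_i(s))-\ell_\zeta\big)\in L^2.
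$$

Inspection of the leading Taylor term gives two facts for small $s>0$. Any analytic curve $h$ in a Banach space satisfies $\|sh'(s)\|\le C\|h(s)\|$, with $C$ independent of $s$. If $h$ is real, positive for $s>0$ and zero at $0$, then $2sh'(s)\ge h(s)$. The second fact applies to $h_i$, because $0<h_i(s)\le s^q$.

Set $w_i=2s\,u_i'(s)$. Since $u_i(s)\in\Omega$, the chain rule applies. For small $s>0$ we have $\|w_i\|\le1$ and
$$
\begin{aligned}
\|w_i-w_j\|&=2\|s(u_i-u_j)'\|\le C\|u_i-u_j\|,\\
\langle\nabla f(u_i),w_i\rangle&=2sh_i'\ge h_i,\\
w_i^\top F(u_i)w_i&=4\|s\Psi_i'\|_{L^2}^2\le C\|\Psi_i\|_{L^2}^2\le CB\,h_i.
\end{aligned}
$$
The last inequality is (2). The constants do not depend on $s$, whereas $1/\delta=s^{-q}\to\infty$. For small $s$ the tuple is therefore not bad, a contradiction.

**Selection.** Fix $\delta$ with no bad tuple. If $S_\delta$ is empty, take $X=0$. Otherwise every $\Gamma_\delta(x)$ is nonempty and the hypothesis of (F3) holds on $S_\delta$. We obtain a Lipschitz selection $X(x)\in\Gamma_\delta(x)$. Extend each coordinate to a Lipschitz function on $\mathbb R^d$, and compose with the projection onto the unit ball. This leaves the values on $S_\delta$ unchanged, so (4) and (5) hold. ∎

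### B.4 Proof of Theorem 3.1 (Almost Sure Rates)

Below, $N$ ranges over powers of two and constants may depend on the loss. For each fixed field, the Borel–Cantelli lemma shows that almost surely (3) holds for all large $N$. We use countably many fields, each chosen independently of the trajectory. We also use
$$
\varepsilon_{2N}\ge\varepsilon_N/2,\qquad\sum_{l\ge0}\varepsilon_{2^lN}\le C\varepsilon_N.\tag{13}
$$

**Convergence.** Apply (3) with $X=0$ and sum over blocks. For large $j$,
$$
f(x_k)\le f(x_j)+C\varepsilon_j\qquad\text{for all }k\ge j.\tag{14}
$$
Since $f$ is bounded below, $f(x_t)$ converges to some $f_\infty$, and $f(x_t)\ge f_\infty-C\varepsilon_t$ for large $t$. Coercivity shows that the iterates are bounded.

**The limit is critical.** Let $K_m$ be the set of points of norm at most $m$ at distance at least $1/m$ from the closed set of critical points. Apply (3) to the field $X_{K_m}$ of Lemma B.3. This gives
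$$
\frac1N\#\{i\in[N,2N):x_i\in K_m\}\le f(x_N)-f(x_{2N})+C/\eta+C\varepsilon_N\longrightarrow0.
$$
This holds for every $m$, and the iterates are bounded. Some subsequence therefore converges to a critical point, which proves part 1.

**The rate.** By (F2), there are countably many critical values. It suffices to fix one of them, $v$, and work on the event $f_\infty=v$. Under Option II, take $v$ to be a Bernstein level.

Let $X$ and $\delta$ come from Theorem 3.4, and put $e_i=f(x_i)-v$. Eventually $e_i\le\delta$. For large $N$ and every $i\in[N,2N)$ with $e_i>0$, the bracket in (3) for the field $8X$ satisfies
$$
8\langle\nabla f(x_i),X(x_i)\rangle-\frac{512}{M\eta}V_X(x_i)\ge4e_i-C\varepsilon_N.\tag{15}
$$
Under Option I, this follows from (4), boundedness of $V_X$, and $1/\eta=\varepsilon_N$. Under Option II, it follows from (4), (5), and $\eta\to\infty$.

By (3) with the zero field, there is a constant $C_0$ such that $e_i\ge e_{2N}-C_0\varepsilon_N$ throughout the block. If $e_{2N}>C_0\varepsilon_N$, all these $e_i$ are positive. Then (3) and (15) give
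$$
e_{2N}\le e_N-4(e_{2N}-C_0\varepsilon_N)+C\varepsilon_N.
$$
Whether or not $e_{2N}>C_0\varepsilon_N$, it follows that
$$
[e_{2N}]_+\le\tfrac15[e_N]_++C\varepsilon_N.
$$
Suppose these inequalities hold from block $N_1$ onward. Unroll the recursion using (13), and use (14) within each block. We obtain
$$
e_t\le4(N_1/t)^2[e_{N_1}]_++C\varepsilon_t\qquad\text{for all }t\ge N_1.\tag{16}
$$
Together with the lower bound after (14), this proves parts 2 and 3. ∎

### B.5 Proof of Theorem 3.2 (Finite-Time Rates)

By (F2) and coercivity, there is $\hat f>\bar f$ such that $(f^\star,\hat f]$ contains no critical value. Take $X$ and $\delta$ from Theorem 3.4 with $v=f^\star$. Let $K=\{f^\star+\delta\le f\le\hat f\}$, and define
$$
\hat X=X+\kappa\min\{1,(f-f^\star)/\delta\}\,X_K,
$$
with $X_K$ from Lemma B.3. This field is bounded and Lipschitz. For a large constant $\kappa$, it satisfies (4) on all of $\Omega\cap\{f^\star<f\le\hat f\}$.

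Under Option II, we also have $V_{\hat X}\le C(f-f^\star)$ on this set. Where $f-f^\star\le\delta$, this follows from (5) and the cutoff. Elsewhere it follows from boundedness of $V_{\hat X}$.

We may assume that $t_0$ is large, since otherwise the probability bound is vacuous. With probability at least $1-C/t_0$, inequality (3) holds for the fields $0$ and $8\hat X$ in every block. On this event, (14) gives
$$
f(x_t)\le\bar f+Gt_0^{-2}+C\varepsilon_{t_0}\le\hat f\qquad\text{for all }t\ge t_0.
$$
Hence (15), with $\hat X$ in place of $X$, holds from the first block onward. Inequality (16) with $N_1=t_0$ is the claimed bound. ∎
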